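# The Network-Independent Collapse Margin of Inverters with Capacitive Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverter with capacitive inertia derives its frequency from its DC voltage, so a deep frequency dip at one node empties a capacitor. We determine the largest per-unit load change that every network of such inverters withstands without DC voltage collapse. We use the lossless phasor model with line angles below $\pi/2$ and a common DC-link time constant, and take the worst case over all topologies, ratings and line strengths. First, we add to the phase angle a multiple $k\ge0$ of the stored energy. Second, we prove that the margin is exactly $\frac14\max\{\Delta-k^{-2},0\}$, where $\Delta/4$ is the margin of an isolated inverter. For the original law, $k=0$, it vanishes for every capacitance: an arbitrarily small load step drives a DC voltage to zero in a suitable, very large network of identical inverters. Next, we give a distributed secondary controller that keeps a network-independent voltage band and reaches the optimal dispatch when the lines have enough capacity. Finally, we evaluate the bounds in an example.

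## I. Introduction

Inverters lack the rotating mass that lets a synchronous generator ride through a power imbalance. One remedy is to make the frequency proportional to the DC voltage, so that the DC capacitor takes the place of the rotor [1], [2]. Monshizadeh, De Persis, Stegink, Monshizadeh and van der Schaft [1] call this device an *inverter with capacitive inertia* (ICI). They prove local asymptotic stability of lossless ICI networks with constant power loads, under primary and under secondary control.

Later work established local stability with filter and line dynamics [3]. Other authors added derivative or power feedback to the DC-voltage law [4], [5], or derived decentralized small-signal certificates [6]–[8]. These results do not say how large a load change can be tolerated. For a grid with very many inverters, one needs an answer that holds for each capacitor and does not deteriorate as the grid grows. This requirement is close to scalable stability in the sense of [9].

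There are signs that inertia can work against it. Stable linear strings can amplify disturbances [10], the stability test for lossy networks in [11] bounds inertia from above, and inertia worsens some of the simulated cascades in [12]. Linear amplification does not imply collapse, however, since the nonlinearities could limit it.

In this paper we compute the margin of the nonlinear model of [1], extended by an energy feedthrough with gain $k$. We consider ICIs with a common time constant, an undervoltage trip level of at most half the nominal voltage, and trips that occur while all line angles are below $\pi/2$. The smallest per-unit load change that trips some network is, as an infimum,
$$
\mu=\tfrac14\max\{\Delta-k^{-2},\,0\}.
$$
Here $\Delta$ is the normalized discriminant of [1], and $\mu=0$ for $k=0$. The margin is positive precisely when the inertia that the inverter shows to the grid is negative. The worst-case networks are very large and have very strong lines, and we do not bound their size.

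The lower bound on $\mu$ is a comparison principle, in the spirit of those for first-order and overdamped oscillators [13], [14]. For the upper bound we prescribe the collapse at one node and solve for the signals that cause it, which become smaller with distance. For $k>0$ the mechanism is a violation of the subcharacteristic condition for relaxation systems [15]. For $k=0$ the signals obey a backward parabolic equation, and we cancel the errors of this ill-posed problem by a convexity argument.

Section II describes a single inverter. Section III treats primary and secondary control of networks, and Section IV gives an example.

**Notation.** Subscripts $t$ and $x$ denote partial derivatives, and $\theta_{ij}=\theta_i-\theta_j$. The letter $C$ denotes positive constants that may change from line to line.

## II. Single Inverter with Capacitive Inertia

### A. ICI Model in [1]

Let $C_{\rm dc}$, $G_{\rm dc}$ and $v^*_{\rm dc}$ be the DC capacitance, conductance and nominal voltage, and let $\omega^*$ be the nominal frequency. We measure time in units of $1/\omega^*$ and set
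$$
w=\frac{v_{\rm dc}}{v^*_{\rm dc}},\qquad S=G_{\rm dc}v_{\rm dc}^{*2},\qquad \tau=\frac{\omega^*C_{\rm dc}}{G_{\rm dc}},\qquad y=\frac{P_{\rm ac}-P_m}{S}.
$$
Here $P_{\rm ac}$ is the delivered power and $P_m$ its setpoint. We call $S$ the *rating*. Under the primary controller of [1], the DC side obeys
$$
\tau w\dot w=\sigma(w)-y,\qquad \sigma(w):=w(1-w), \tag{1}
$$
and the phase angle obeys $\dot\theta=w$. For a constant load $y=\bar p<\frac14$, the stable equilibrium is
$$
\bar w=\tfrac12\big(1+\sqrt\Delta\big),\qquad \Delta:=1-4\bar p. \tag{2}
$$
An isolated ICI survives a load increase if and only if the increase is at most $\Delta/4$.

### B. Energy Feedthrough and Apparent Inertia

We embed the law of [1] in the family $\theta=\int w\,dt+k\tau w^2/2$, $k\ge0$, which still measures only the DC voltage. Related laws appear in [4], [5]. The frequency is
$$
\omega:=\dot\theta=w+k\big(\sigma(w)-y\big). \tag{3}
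$$
Linearized at $\bar w$, the transfer function from $\omega$ to $-y$ is
$$
\frac{\sqrt\Delta+\tau\bar ws}{1+k\tau\bar ws}=\sqrt\Delta+\tau\bar w\big(1-k\sqrt\Delta\big)s+O(s^2).
$$
We call the coefficient of $s$ the *apparent inertia*. For $k>0$ it is negative exactly when $\bar w$ exceeds
$$
w_c:=\tfrac12\big(1+k^{-1}\big).
$$
Note that $\sigma(w_c)-\bar p=\frac14(\Delta-k^{-2})$.

## III. Network of Inverters with Capacitive Inertia

### A. Model

As in [1], each node of a finite connected graph has an ICI and a constant power load $P_{\ell_i}$. The AC voltage magnitudes are constant, and line $\{i,j\}$ transfers the power $\gamma_{ij}\sin\theta_{ij}$. Node $i$ obeys (1) and (3) with time constant $\tau_i$, a common gain $k$, and
$$
y_i=p_i+f_i(\theta),\qquad p_i=\frac{P_{\ell_i}-P_{m_i}}{S_i},\qquad f_i(\theta)=\sum_jg_{ij}\sin\theta_{ij},\qquad g_{ij}=\frac{\gamma_{ij}}{S_i}. \tag{4}
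$$
For $k=0$ this is the network of [1].

We call $\theta\in\mathbb R^n$ *secure* if $|\theta_{ij}|<\pi/2$ on every line. At an equilibrium all $y_i$ equal the weighted mean $\bar p=\sum S_ip_i/\sum S_i$. The equilibrium of interest is secure and has $w_i=\omega_i=\bar w$, with $\bar w$ as in (2).

A *disturbance* is a finite sequence of steps in $p$, applied to a network resting at such an equilibrium. Its *size* $\delta$ is the sum of the maximum norms of the steps.

**Definition 1.** Fix $\tau>0$, $k\ge0$, $\bar p<\frac14$ and a trip level $m\in(0,\bar w)$. A disturbance *trips* a network if some $w_i$ reaches $m$ at a time up to which $\theta$ has been secure. The *margin* $\mu$ is the infimum of the sizes of tripping disturbances, over all networks with $\tau_i=\tau$ and initial mean load $\bar p$.

Line capacity is a separate matter. We say that the lines *carry* a closed set $\mathcal F\subset\mathbb R^n$ if every $\theta$ with $f(\theta)\in\mathcal F$ and $|\theta_{ij}|\le\pi/2$ on all lines is secure. For such $\theta$, power flows from higher to lower angles and hence has no cycles. A sufficient condition is therefore that every line has $\gamma_{ij}>\frac12\sum_l S_l|f_l|$ for all $f\in\mathcal F$.

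For $k>0$, differentiating (3) between load steps gives
$$
\begin{aligned}
\dot w_i&=\alpha(w_i)(\omega_i-w_i),\\
\dot\omega_i&=\beta(w_i)(\omega_i-w_i)+k\sum_jg_{ij}\cos\theta_{ij}\,(\omega_j-\omega_i),
\end{aligned} \tag{5}
$$
where, with $\tau=\tau_i$ at node $i$,
$$
\alpha(w)=\frac1{k\tau w},\qquad \beta(w)=\frac{2(w_c-w)}{\tau w}.
$$
At a step, $w_i$ is continuous and $\omega_i$ jumps by $-k$ times the jump of $p_i$.

### B. Primary Control with Negative Apparent Inertia

In this regime the network is no worse than one isolated inverter. Let $\underline p(t)$ be $\bar p$ plus the size of the disturbance up to time $t$. Let $(\underline w,\underline\omega)$ solve (1) and (3) with $y=\underline p$ and $\underline w(0)=\bar w$.

**Theorem 1.** *Let $k\sqrt\Delta>1$, and suppose that one of the following holds:*

*(i) all $\tau_i$ equal $\tau$, and $\delta<\frac14(\Delta-k^{-2})$;*

*(ii) the $\tau_i$ are arbitrary, and $k\delta<\bar w-w_c$.*

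*Then, as long as $\theta$ is secure,*
$$
w_i>w_c,\qquad |w_i-\bar w|\le k\delta,\qquad |\omega_i-\bar w|\le k\delta, \tag{6}
$$
*and in case (i)*
$$
w_i(t)\ge\underline w(t)\ge\tfrac12\big(1+\sqrt{\Delta-4\delta}\big). \tag{7}
$$
*If the lines carry all $f$ within $3\delta+k\delta(\sqrt\Delta+k\delta)$ of $f(\theta(0))$ in the maximum norm, then $\theta$ stays secure and the solution converges to the equilibrium of the final loads.*

*Proof.* Consider case (i). Since $\underline p$ is nondecreasing and at most $\bar p+\delta$, the function $\underline w$ is nonincreasing and satisfies the second inequality in (7). Hence $\underline w>w_c$ and $\underline\omega\le\underline w$. The pair $(\underline w,\underline\omega)$ solves (5) without the coupling term.

Regard the cosines in (5) as given nonnegative functions of time. Consider the set where $w_i\ge\underline w$ and $\omega_i\ge\underline\omega$ for all $i$. The jumps preserve this set. Where $w_i=\underline w$, we have $\dot w_i\ge\dot{\underline w}$. Where $\omega_i=\underline\omega$, the coupling term is nonnegative, and
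$$
\frac{\partial}{\partial w}\big[\beta(w)(\underline\omega-w)\big]=\frac2\tau\Big(1-\frac{w_c\,\underline\omega}{w^2}\Big)\ge0\qquad\text{for }w\ge\underline w,
$$
so $\dot\omega_i\ge\dot{\underline\omega}$. By Nagumo's theorem the set is invariant, which proves (7).

While all $w_i>w_c$ we have $\beta(w_i)<0$, so (5) is a consensus system in $2n$ variables with nonnegative weights. Between steps the largest variable does not increase and the smallest does not decrease. This gives the last two bounds in (6). The first bound persists by (7) in case (i), and by $\bar w-k\delta>w_c$ in case (ii).

By (3), $y_i-\bar p=\sigma(w_i)-\sigma(\bar w)+(w_i-\omega_i)/k$. With (4) and (6), this keeps $f(\theta)$ in the stated set. If the lines carry that set, then $\theta$ stays secure, and by compactness the cosines are bounded away from zero.

The weights in (5) are then bounded above and away from zero on a fixed strongly connected graph. Such a system reaches consensus exponentially [16]. Hence the $\theta_{ij}$ also converge, and the limit is a secure equilibrium with voltage above $\frac12$. ∎

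### C. Primary Control with Positive Apparent Inertia

Now let $0<k\sqrt\Delta<1$, so that $\beta>0$ on $(0,\bar w]$. We first construct a collapse in a continuum version of (5):
$$
W_t=\alpha(W)(\Omega-W),\qquad \Omega_t=\beta(W)(\Omega-W)+\Omega_x. \tag{8}
$$

**Lemma 1.** *For $m\in(0,\bar w)$ and $\epsilon>0$ there are $L>1$ and a $C^1$ solution of (8) on $t,x\ge0$, with values in $I=[m/2,\bar w]$, such that*
$$
W(0,\cdot)=\bar w,\qquad \bar w-\Omega(0,x)\le k\epsilon\ \text{ for }x\le L,\qquad W(L-1,0)<m.
$$

*Proof.* Fix $\ell>2$ with $\bar we^{-\alpha(\bar w)(\ell-2)}<m/2$, and let $L>\ell$. Take a smooth function $v$ with values in $I$, equal to $\bar w$ for $t\le L-\ell$ and to $m/2$ for $t\ge L-\ell+1$. We prescribe $W(0,x)=\bar w$ and $\Omega(t,0)=v(t)$.

Let $\Lambda$ bound $\alpha$ and $\beta$ on $I$. In integral form the problem is
$$
\begin{aligned}
W(t,x)&=e^{-\Lambda t}\bar w+\int_0^te^{-\Lambda(t-s)}\big[(\Lambda-\alpha)W+\alpha\Omega\big](s,x)\,ds,\\
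\Omega(t,x)&=e^{-\Lambda x}v(t+x)+\int_0^xe^{-\Lambda(x-s)}\big[(\Lambda-\beta)\Omega+\beta W\big](t+x-s,s)\,ds.
\end{aligned}
$$
The right-hand sides are convex averages. They preserve the continuous $I$-valued pairs that equal $\bar w$ for $t+x\le L-\ell$. For large $\lambda$ they contract the supremum norm with weight $e^{-\lambda(t+2x)}$. So a solution exists in this class.

The derivative $W_t$ is continuous. Along the lines $t+x=\text{const}$, the function $\Omega$ solves the ordinary differential equation
$$
d\Omega/dx=\beta(W)(W-\Omega), \tag{9}
$$
whose data are $C^1$ in the constant. Hence $\Omega$ is $C^1$, and so is $W$ by the first equation of (8). The choice of $\ell$ gives $W(L-1,0)<m$.

For $x\le L$, let $U(x)=\max_{0\le t\le L-x}\big(\bar w-\Omega(t,x)\big)$. On this range of $t$, the function $W(\cdot,x)$ starts from $\bar w$ and moves for a time of at most $\ell$. Therefore $\bar w-W\le(1-e^{-\Lambda\ell})U(x)$.

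Applying (9) at the maximizers, we find that the upper right derivative of $U$ is at most $-cU$, where $c=\beta(\bar w)e^{-\Lambda\ell}$ does not depend on $L$. Thus $\bar w-\Omega(0,x)$ vanishes for $x\le L-\ell$ and is at most $\bar we^{-c(L-\ell)}$ for $L-\ell\le x\le L$. It remains to take $L$ large. ∎

**Theorem 2.** *Let $0<k\sqrt\Delta<1$, $\tau>0$, $m\in(0,\bar w)$ and $0<\epsilon<\min\{1,\Delta/4\}$. There is a binary tree of identical ICIs and identical lines, resting with zero flows, in which a single load step of size at most $\epsilon$ brings some $w_i$ down to $m$. All line angles are below $\epsilon$ until then, and the new loads have an equilibrium with line angles below $\epsilon$.*

*Proof.* Take $L,W,\Omega$ from Lemma 1 and let $h=L/N$. The tree has levels $0,\dots,N$. The root has one child, and the nodes of levels $1,\dots,N-1$ have two. Every line has $g_{ij}=1/(kh)$.

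Increase the load at level $j$ by $(\bar w-\Omega(0,jh))/k\in[0,\epsilon]$. Just after the step, $(w_j,\omega_j)=(W,\Omega)(0,jh)$. By symmetry the solution depends only on the level.

Let $F_j=\sin(\theta_j-\theta_{j+1})/(kh)$. Then $F_0=y_0-p_0$ and $2F_j-F_{j-1}=y_j-p_j$ for $0<j<N$, so
$$
\max_j|F_j|\le\max_j|y_j-p_j|. \tag{10}
$$
Setting all $y_j$ equal to the new mean load gives an equilibrium with line angles $O(h)$.

While $\theta$ is secure and all $w_j>m$, the coefficients $\alpha$ and $\beta$ are bounded, and the coupling in (5) does not increase $\max_j|\omega_j|$. So $w$, $\omega$ and $y$ are bounded for $t\le L$, uniformly in $h$. By (10) the line angles are $O(h)$.

It remains to exclude that all $w_j>m$ on $[0,L-1]$. Suppose that this holds. The cosines are $1-O(h^2)$, so the coupling term equals $(\mathcal D\omega)_j+O(h)$, where
$$
(\mathcal Dz)_0=\frac{z_1-z_0}h,\qquad(\mathcal Dz)_j=\frac{2z_{j+1}-3z_j+z_{j-1}}h,\qquad(\mathcal Dz)_N=\frac{z_{N-1}-z_N}h.
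$$
The errors $d_j=w_j-W(t,jh)$ and $e_j=\omega_j-\Omega(t,jh)$ start at zero and satisfy
$$
|\dot d_j|\le C(|d_j|+|e_j|),\qquad |\dot e_j-(\mathcal De)_j|\le C(|d_j|+|e_j|)+\varrho_j.
$$
Since $\Omega$ is $C^1$, we can take $\varrho_j=\varrho=o(1)$ for $j<N$, and $\varrho_N=C$.

Put $Z_j=e^{\lambda t}\big(\varrho+e^{(t+jh-L)/\sqrt h}\big)$. For small $h$,
$$
\dot Z_j\ge\lambda Z_j,\qquad \dot Z_j-(\mathcal DZ)_j\ge(\lambda-2)Z_j,\qquad \varrho_j\le CZ_j.
$$
The off-diagonal entries of $\mathcal D$ are nonnegative. For a large $\lambda$ independent of $h$, there is therefore no first time at which some $|d_j|$ or $|e_j|$ reaches $Z_j$. Since $Z_0(L-1)\to0$ as $h\to0$, we obtain $w_0(L-1)<m$ for small $h$, a contradiction. ∎

### D. Primary Control with the Original Law

Let $k=0$ and fix $\epsilon\in(0,\frac12)$. In terms of the phase lag $\varphi=\bar wt-\theta$ we have $w=\bar w-\dot\varphi$. Equation (1) becomes $y-\bar p=Y[\varphi]$, where
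$$
Y[\varphi]:=\sqrt\Delta\,\dot\varphi-\dot\varphi^2+\tau(\bar w-\dot\varphi)\ddot\varphi.
$$
Call a smooth function on $[0,L]$ *admissible* if
$$
\dot\varphi(0)=0,\qquad |Y[\varphi](0)|<\epsilon,\qquad |\varphi|<\epsilon,\qquad \dot\varphi<\bar w.
$$
A *cascade* is a finite sequence $\varphi_0=0,\varphi_1,\varphi_2,\dots$ of admissible functions with
$$
Y[\varphi_i]=\sum_{j<i}g_{ij}\sin(\varphi_j-\varphi_i), \tag{11}
$$
where $g_{ij}\ge0$ and $\sum_{j<i}g_{ij}>0$ for $i\ge1$. It describes a network in which each ICI is too small to affect its predecessors. Any two cascades can be merged into one.

Let $\mathcal K$ be the closure in $C^1[0,L]$ of the set of all members of cascades. Let $X=\{\varphi\in C^3[0,L]:\dot\varphi(0)=0\}$, with the $C^3$ norm, and write $M=\tau\bar w$.

**Lemma 2.** *For each $L>0$ the following hold.*

*(a) If $\psi\in\mathcal K$, $\varphi$ is admissible, and $Y[\varphi]=g\sin(\psi-\varphi)$ for some $g>0$, then $\varphi\in\mathcal K$.*

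*(b) The set $\mathcal K$ is convex.*

*(c) The set $\mathcal K$ contains a ball $\{\varphi\in X:\|\varphi\|_X\le r\}$ with $r>0$.*

*Proof.* (a) Approximate $\psi$ by members of cascades and solve the equation with the initial data of $\varphi$. The solutions converge to $\varphi$ and are eventually admissible.

(b) Since $\mathcal K$ is closed, it suffices to treat the midpoint $\psi$ of two members $\psi_1,\psi_2$. Connect a new node to both with weight $g$:
$$
Y[\varphi]=g\,c(t)\sin(\psi-\varphi),\qquad c=2\cos\tfrac{\psi_1-\psi_2}2\ge1,
$$
with $\varphi(0)=\psi(0)$ and $\dot\varphi(0)=0$. Then $e=\varphi-\psi$ and $W=\bar w-\dot\psi>0$ satisfy
$$
\tau(W-\dot e)\ddot e+gc\sin e=-Y[\psi]+O(\dot e).
$$
While $|e|\le1$ and $|\dot e|\le\frac12\min W$, the energy
$$
E=\tau\big(\tfrac12W\dot e^2-\tfrac13\dot e^3\big)+gc(1-\cos e)
$$
is comparable to $\dot e^2+ge^2$, and $\dot E\le CE-Y[\psi]\dot e$ with $C$ independent of $g$.

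Integrating the last term by parts and using Gronwall's inequality gives $\sup E\le C\sup|e|\le C(\sup E/g)^{1/2}$. Hence $E=O(1/g)$ on all of $[0,L]$, and $\varphi\to\psi$ in $C^1$ as $g\to\infty$. Since $Y[\varphi](0)=0$, the function $\varphi$ is eventually admissible.

(c) Let $a=\sqrt\Delta/(2M)$. For $\nu>0$ put $\lambda=(\nu^2+a^2)^{1/2}$ and $g=M\lambda^2$. Let $b_\nu$ solve $M\ddot b+\sqrt\Delta\,\dot b+gb=0$ with $b(0)=1/g$ and $\dot b(0)=0$. Then
$$
\dot b_\nu=-e^{-at}\frac{\sin\nu t}{M\nu}.
$$
Let $\varphi_{\nu,d}$ solve $Y[\varphi]=-g\sin\varphi$ with $\varphi(0)=d/g$ and $\dot\varphi(0)=0$. We claim that for small $|d|$, uniformly in $\nu$, this function is admissible and
$$
\|\varphi_{\nu,d}-d\,b_\nu\|_X\le C_1d^2. \tag{12}
$$

Write $\varphi_{\nu,d}=(d/g)Z(\lambda t)$, $b_\nu=Z_0(\lambda t)/g$ and $\rho=d/(M\bar w\lambda)$. While $|Z|,|Z'|\le2$, the equation reads
$$
\mathcal AZ:=Z''+\frac{2a}\lambda Z'+Z=-\rho ZZ'+R(Z,Z'), \tag{13}
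$$
where $R$ and its first derivatives are $O(|d|/\lambda^2)$. From (13) we get $\mathcal A(ZZ')=-3ZZ'+O(1/\lambda)$. So $\hat Z=Z-\frac\rho3ZZ'$ satisfies $\mathcal A\hat Z=O(|d|/\lambda^2)$, with initial data within $O(|d|/\lambda)$ of those of $Z_0$.

The linear flow does not increase $Z^2+Z'^2$, and the time interval has length $\lambda L$. Hence $\hat Z-Z_0$, and with it $Z-Z_0$, is $O(|d|/\lambda)$ in $C^1$. As $\lambda\ge a$, this justifies $|Z|,|Z'|\le2$ and admissibility for small $|d|$. By (13) and its derivative, $Z-Z_0=O(|d|/\lambda)$ in $C^3$. Undoing the scaling gives (12).

Next, extend $\varphi\in X$ to a $C^3$ function on $[0,\infty)$ of comparable norm that vanishes beyond $L+1$. The odd extension of $e^{at}\dot\varphi$ lies in $H^2(\mathbb R)$. By the Plancherel and Cauchy–Schwarz relations,
$$
e^{at}\dot\varphi=\int_0^\infty\hat\varphi(\nu)\sin\nu t\,d\nu,\qquad \int_0^\infty M\nu|\hat\varphi(\nu)|\,d\nu\le C_2\|\varphi\|_X.
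$$
Integrating $\dot\varphi$ from $t$ to $\infty$ gives $\varphi=-\int_0^\infty M\nu\hat\varphi(\nu)b_\nu\,d\nu$. This integral converges in $C^1[0,L]$, where the $b_\nu$ are bounded.

Let $\ell$ be a continuous linear functional on $C^1[0,L]$, and let $|\ell|$ be the norm of its restriction to $X$. The expansion gives $|\ell|\le C_2\sup_\nu|\ell(b_\nu)|$. Since $\varphi_{\nu,\pm d}\in\mathcal K$, estimate (12) gives
$$
\sup_{\mathcal K}\ell\ge r|\ell|,\qquad r:=d/C_2-C_1d^2,
$$
and $r>0$ for small $d>0$. So no $\varphi$ with $\|\varphi\|_X\le r$ can be strictly separated from the closed convex set $\mathcal K$. The Hahn–Banach theorem gives (c). ∎

The next lemma amplifies these small signals to a voltage dip of any depth.

**Lemma 3.** *Let $\chi\in C_c^\infty(0,1)$ satisfy $0\le\chi<\bar w$ and $\int\chi<\epsilon$. For large $L$, the set $\mathcal K$ contains a function $\Phi_0$ with $\dot\Phi_0(t)=\chi(t-L+1)$ and $|\Phi_0|\le\int\chi$.*

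*Proof.* For $\eta\ge0$ consider the following parabolic problem, in which $x$ is the evolution variable and $t\in[0,L]$:
$$
u_x=\big(\tau(\bar w-u)u_t+\sqrt\Delta\,u-u^2\big)_t+\eta u,\qquad u|_{t=0,L}=0,\qquad u|_{x=0}=\chi(t-L+1). \tag{14}
$$
The maximum principle gives $0\le u\le e^{\eta x}\max\chi$. While this bound is below $\bar w$, the equation is uniformly parabolic and in divergence form, with smooth coefficients and compatible data. It then has a unique smooth solution, each derivative of which is bounded in terms of $\chi$ and the coefficients [17, Chs. IV and V]. These estimates are local, so they are uniform in $L\ge2$ and in $x$.

*Step 1: a path to the origin.* Let $\eta=0$. In the norm of $L^2(0,L)$,
$$
\frac{d}{dx}\|u\|^2=-2\tau\int_0^L(\bar w-u)u_t^2\,dt. \tag{15}
$$
Given $x_0>0$, it follows that $\|u_t\|^2\le C/x_0$ at some $x\le x_0$. Since $\max u^2\le2\|u\|\|u_t\|$ and $\max u$ does not increase, we have $u\le Cx_0^{-1/4}$ for all $x\ge x_0$, uniformly in $L$.

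For $x\le x_0$ we use $J(x)=\int_0^Lue^{-t}dt$. Two integrations by parts, together with $u_t(L,x)\le0\le u_t(0,x)$, give $J'\le(M+\sqrt\Delta)J$. Moreover $J(0)\le Ce^{-L}$.

These two estimates show that $\sup_x\int_0^1u\,dt\to0$ as $L\to\infty$. Since $u\ge0$, $u(0,x)=0$ and $|u_{tt}|\le C$, also $\sup_xu_t(0,x)\to0$. Fix $L$ with $\sup_xMu_t(0,x)<\epsilon$, and take $r$ from Lemma 2.

The derivative of $\int_0^Lu\,dt$ is at most $-Mu_t(0,x)$. Hence $\int_0^Lu\,dt$ and $c_0:=\int_0^\infty Mu_t(0,x)\,dx$ both lie in $[0,\int\chi]$. With this $c_0$, define for each $\eta\ge0$
$$
\Phi(t,x)=c(x)+\int_0^tu(s,x)\,ds,\qquad c'=Mu_t(0,x)+\eta c,\qquad c(0)=-c_0.
$$
Write $\Phi(x)$ for $\Phi(\cdot,x)$, and put $\Phi_0=\Phi(0)$. Integrating (14) in $t$ gives
$$
\Phi_x=Y[\Phi]+\eta\Phi. \tag{16}
$$

For $\eta=0$, every $\Phi(x)$ is admissible and $|\Phi|\le\int\chi$. By (15) and Poincaré's inequality, $\|u\|\to0$ as $x\to\infty$. By interpolation with the derivative bounds, $\Phi(x)\to0$ in $X$. Choose $x_1>0$ with $\|\Phi(x_1)\|_X<r$.

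As $\eta\to0$, the solutions converge with all derivatives on $0\le x\le x_1$, by the uniform bounds and uniqueness. Fix $\eta>0$ so small that $\|\Phi(x_1)\|_X<r$ still holds and all $\Phi(x)$ with $x\le x_1$ remain admissible.

*Step 2: returning along the path.* Let $h=x_1/N$ and
$$
\psi=\Phi(x)+\arcsin\big(hY[\Phi(x)]\big),
$$
so that $Y[\Phi(x)]=h^{-1}\sin(\psi-\Phi(x))$. By (16), $Y[\Phi(x)]\in X$, and therefore $\psi\in X$. Taylor's formula and (16) give $\Phi(x+h)=(1+h\eta)\psi+O(h^2)$ in $X$, uniformly in $x$. Thus
$$
\psi=\frac{\Phi(x+h)+h\eta R}{1+h\eta},\qquad R\in X,\qquad \|R\|_X=O(h/\eta).
$$
For large $N$, Lemma 2(c) gives $R\in\mathcal K$. If $\Phi(x+h)\in\mathcal K$, then $\psi\in\mathcal K$ by Lemma 2(b), and $\Phi(x)\in\mathcal K$ by Lemma 2(a). Starting from $\Phi(x_1)\in\mathcal K$, we reach $\Phi_0\in\mathcal K$ in $N$ steps. ∎

**Theorem 3.** *Let $k=0$, $\tau>0$, $\bar p<\frac14$ and $\epsilon\in(0,\frac12)$. There are a network of identical ICIs and a single load step of size less than $\epsilon$ after which a DC voltage reaches zero in finite time. All line angles are below $2\epsilon$ until then. The step leaves the total load unchanged, and the new equilibrium has zero line flows.*

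*Proof.* Call a collapse *transversal* if $w^2$ reaches zero with negative derivative. A transversal collapse persists under small perturbations. Indeed, perturbed solutions stay close until shortly before it. From there $w^2$ keeps decreasing at a definite rate, because its derivative is continuous in $w$ and the angles, and the angles move at bounded speed.

We first choose the node that collapses. It obeys $Y[\varphi]=g\sin(\Phi_0-\varphi)$ and starts at rest with $\varphi(0)=\Phi_0(0)$. Put $\lambda=\sqrt{g/\tau}$, $\chi(t)=\chi_0(\lambda t)$ and $z=\lambda(\Phi_0-\varphi)$. In the time $s=\lambda(t-L+1)$,
$$
ww'=-z+O(1/\lambda),\qquad z'=w-\bar w+\chi_0(s),\qquad (w,z)|_{s=0}=(\bar w,0).
$$

For $\lambda=\infty$ and $\chi_0\equiv\bar w/2$, the quantity $w^3/3-\bar ww^2/4+z^2/2$ is conserved and equals $\bar w^3/12$. So $z$ becomes positive and cannot vanish while $0\le w<\bar w$. Hence $w$ collapses transversally at some finite $s_1$.

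The collapse persists if $\lambda$ is large and $\chi_0\in C_c^\infty(0,s_1+1)$ takes values in $[0,\bar w/2]$ and is close to $\bar w/2$ in $L^1$. Both $\int\chi$ and $|\varphi-\Phi_0|$ are $O(1/\lambda)$. For large $\lambda$, Lemma 3 therefore supplies $\Phi_0$, and $|\varphi|<\epsilon$ up to the collapse. Replace $\Phi_0$ by a nearby member of a cascade $\varphi_0,\dots,\varphi_{n-1}$, and append the collapsing node as node $n$.

Now build a network with ratings $S_i=N^{n-i}$ and lines $\gamma_{ij}=S_ig_{ij}$ for $j<i$. Start it at $w_i=\bar w$ and $\theta_i=-\varphi_i(0)$. This is a secure equilibrium for the loads $p_i=\bar p-f_i(\theta(0))$, whose weighted mean is $\bar p$.

Step to $p_i=\bar p$. Since $f_i(\theta(0))=Y[\varphi_i](0)+O(1/N)$, the step has size less than $\epsilon$ for large $N$. The network equations differ from (11) by $O(1/N)$, so the collapse and the angle bounds persist.

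Finally, replace node $i$ by $S_i$ ICIs of unit rating. Join each of them to each ICI of node $j$ by a line of strength $\gamma_{ij}/(S_iS_j)$. By symmetry the solution is unchanged. ∎

**Remark 1.** The new equilibrium is asymptotically stable by [1, Thm. 1]. The collapsing solution starts with no frequency error and with line angle errors below $2\epsilon$. So the regions of attraction in [1] contain no maximum-norm ball of network-independent radius, however large the capacitors are.

We can now determine the margin.

**Theorem 4.** *The margin in Definition 1 is*
$$
\mu=\begin{cases}0,& k\sqrt\Delta\le1,\\[2pt] \sigma(\max\{m,w_c\})-\bar p,& k\sqrt\Delta>1.\end{cases}
$$
*In particular, $\mu=\frac14\max\{\Delta-k^{-2},0\}$ for every $m\le\frac12$ and every $\tau$.*

*Proof.* Theorems 2 and 3 settle the case $k\sqrt\Delta<1$. For $k\sqrt\Delta>1$, the lower bound follows from (7). It remains to prove the upper bound when $k\sqrt\Delta\ge1$.

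If $m\ge w_c$, an isolated ICI trips after any load increase above $\sigma(m)-\bar p$.

If $m<w_c$, choose $w'\in(\max\{m,\frac12\},w_c)$. Take the tree of Theorem 2 for the equilibrium voltage $w'$ and the trip level $m/2$. Start it at $\bar w$ with uniform loads, and increase every load by $\sigma(w')-\bar p$. The flows stay zero and the voltages tend to $w'$. After a long enough wait, the step of Theorem 2 trips the network at level $m$, by continuous dependence. The total size is at most $\sigma(w')-\bar p+\epsilon$. Let $w'\to w_c$ and $\epsilon\to0$. ∎

**Remark 2.** For $k>0$ the frequency jumps at a load step. Within the family (3), a finite rate of change of frequency and a positive margin thus exclude each other.

### E. Secondary Control

The secondary controller of [1] sets $P_{m_i}=\xi_i/q_i$, where the $q_i>0$ are cost coefficients. It integrates $-q_i^{-1}(1-1/w_i)$ and averages $\xi$ over a communication graph.

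This does not restore the margin, even with equal costs and all-to-all communication with unit weights. To see this, take the network of unit ICIs in Theorem 3 with $\bar p=0$, and let $N\to\infty$. As long as all $w_i\ge m$, the averaging keeps each $\xi_i$ within $O(1/N)$ of the mean. Up to $O(1/N)$, this mean and the ICIs of node $0$ form a closed system that starts at its equilibrium. So the setpoints move by $O(1/N)$ for $t\le L$, and any fixed level $m>0$ is still reached.

We therefore take $k>1$ and saturate the controller:
$$
\dot\xi_i=-\frac{\omega_i-1}{q_i}-\sum_jl_{ij}\tanh(\xi_i-\xi_j),\qquad P_{m_i}=\frac{\zeta(\xi_i)}{q_i},\qquad \zeta:=\Xi\tanh. \tag{17}
$$
The weights $l_{ij}=l_{ji}\ge0$ define a connected graph. They satisfy $q_i\sum_jl_{ij}\le r$ for some $r\in(0,1-w_c]$.

The dispatch that minimizes $\frac12\sum q_iP_{m_i}^2$ subject to power balance is $P_{m_i}=\bar\zeta/q_i$, where $\bar\zeta=\sum P_{\ell_j}/\sum q_j^{-1}$.

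**Assumption 1.** We have $|\bar\zeta|<\Xi$, the optimal dispatch has a secure equilibrium $\bar\theta$, and the lines carry the box
$$
|f_i|\le r(1+r)+2r/k+\big(|P_{\ell_i}|+\Xi/q_i\big)/S_i.
$$

**Theorem 5.** *Consider (1), (3), (4) and (17) with $k>1$, constant loads and arbitrary $\tau_i$. Suppose that initially $\theta$ is secure and*
$$
|w_i-1|\le r,\qquad|\omega_i-1|\le r\qquad\text{for all }i, \tag{18}
$$
*as is the case after a step of size at most $r/k$ from a secure equilibrium. Then (18) holds as long as $\theta$ is secure. Under Assumption 1 it holds for all time, the frequencies converge to $1$, and $P_m$ converges to the optimal dispatch.*

*Proof.* The second equation of (5) gains the term $k\dot P_{m_i}/S_i$. By (17), this term is nonnegative where $\omega_i=1-r$ and nonpositive where $\omega_i=1+r$. Since $\beta(w_i)\le0$ on (18), the vector field points into this box, which is therefore invariant.

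By (3) and (4), $f(\theta)$ then lies in the box of Assumption 1. So the line angles stay in a compact subset of $(-\frac\pi2,\frac\pi2)$.

Let $\zeta(\bar\xi)=\bar\zeta$. Adapting the shifted energy function of [1], put
$$
V=\sum_iS_i\tau_i\int_1^{w_i}z(z-1)(1+kz)\,dz+\sum_{i<j}\gamma_{ij}\int_{\bar\theta_{ij}}^{\theta_{ij}}(\sin z-\sin\bar\theta_{ij})\,dz+\sum_i\int_{\bar\xi}^{\xi_i}\big(\zeta(z)-\bar\zeta\big)\,dz.
$$
With $e_i=\sigma(w_i)-y_i$, we have
$$
\begin{aligned}
S_iy_i&=S_i\big(f_i(\theta)-f_i(\bar\theta)\big)-\big(\zeta(\xi_i)-\bar\zeta\big)/q_i,\\
y_i(\omega_i-1)&=-w_i(w_i-1)^2-ke_i^2-e_i(w_i-1)(1+kw_i).
\end{aligned}
$$
These identities give
$$
\dot V=-\sum_iS_i\big(w_i(w_i-1)^2+ke_i^2\big)-\sum_{i<j}l_{ij}\big(\zeta(\xi_i)-\zeta(\xi_j)\big)\tanh(\xi_i-\xi_j)\le0.
$$
All terms of $V$ are nonnegative and the last sum is radially unbounded, so $\xi$ is bounded. By LaSalle's principle, $w_i\to1$, $y_i\to0$ and $\xi_i-\xi_j\to0$. Hence $\omega_i\to1$. Summing the first identity over $i$ gives $\zeta(\xi_i)\to\bar\zeta$. ∎

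## IV. Numerical Example

We evaluate the bounds for the five ICIs of [1, Sec. IV] under primary control, with setpoints equal to the initial loads. Then $\Delta=1$, and the ratings are $100$, $72.9$, $76.8$, $172.8$ and $405$ kW. The load step used there has size $\delta<0.0176$.

Take $k=1.25$, so that $w_c=0.9$. Every line has $\gamma_{ij}>590$ kW, whereas the capacity test of Section III-A requires only $32$ kW. Theorem 1(ii) gives convergence, with every DC voltage within $2.2\%$ of nominal.

Next consider networks built from copies of the first ICI, for which $\tau=\pi$ and $S=100$ kW, with trip level $m=0.9$. By Theorem 4 the margin is $9$ kW per node for $k=1.25$, the same as for an isolated inverter. For $k\le1$ it is zero.

For $k=0$, amplification already appears in the linearization with ordinary lines. Take the tree of Theorem 2, which has $n=2^N$ nodes, with the $0.08\ \Omega$ lines of [1] at $300$ V, so that $g=11.25$. Apply a step $\delta$ at every leaf. From level to level, the Laplace transforms of the angles obey a recursion with characteristic equation
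$$
2z^2-\big(3+(\tau s^2+s)/g\big)z+1=0.
$$
At $s=\mathrm i\sqrt{3g/\tau}$ the roots have moduli of about $0.784$ and $0.638$. Both remain below $2^{-1/3}$ at a nearby $s$ with $\operatorname{Re}s>0$. The equation at the leaves then gives $\delta\le Cn^{-1/3}|\hat\theta_0(s)|$. So the peak voltage deviation at the root of the linearized network is at least $\delta n^{1/3}/C$.

## V. Conclusion

For lossless phasor networks of ICIs with a common time constant, we found the exact per-unit load change that every network withstands while its line angles are secure. This margin is zero for the original control law and for every feedthrough gain that leaves the apparent inertia nonnegative. With negative apparent inertia, and below the margin, each DC voltage is bounded from below by that of one isolated inverter. A saturated secondary controller keeps a network-independent voltage band and, given enough line capacity, reaches the optimal dispatch.

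The collapsing networks are extreme, and their fast signals are not described accurately by phasors. They show which guarantees the model cannot provide, and do not predict the failure of a particular grid. It remains open to find the margin under bounds on network size and line strength, and to include filter and line dynamics.
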